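\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{A constant-time parallel algorithm for longest paths in meshes of fixed dimension with a fixed number of faulty blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Keshavarz-Kohjerdi and Bagheri showed that a longest path between two given vertices of a fault-free two-dimensional mesh can be found in constant parallel time, with one processor per vertex and no communication. We prove the same for $d$-dimensional meshes from which $k$ arbitrary boxes have been removed, for all fixed $d$ and $k$. Each processor also obtains its position on the path. Time is counted in arithmetic operations and is bounded by a computable, though very large, function of $d$ and $k$ alone. The algorithm rests on a sequential reduction to a weighted instance whose size is bounded independently of the sides of the mesh and of the boxes.
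\end{abstract}

\begin{keyword}
grid graph \sep longest path \sep faulty meshes \sep parallel algorithms \sep fixed-parameter tractability

MSC: 05C38; 05C45; 05C85.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Given two vertices $s$ and $t$ of a graph $G$, the longest path problem asks for a simple $(s,t)$-path with as many vertices as possible. We denote this number of vertices by $L(G,s,t)$. The problem contains the Hamiltonian path problem, so it is NP-hard \cite{GJ}, and it is also hard to approximate \cite{KMR}. Efficient exact algorithms have therefore been sought for restricted classes of graphs; see for example \cite{UU}.

A mesh is a Cartesian product of paths, and a grid graph is an induced subgraph of a mesh. When some processors of a mesh-connected machine fail, the remaining ones form a grid graph, and a longest path is a largest linear array that the machine still contains. Itai \textit{et al.} \cite{IPS} proved that the Hamiltonian $(s,t)$-path problem is NP-complete for two-dimensional grid graphs, and solved it for rectangles. Chen \textit{et al.} \cite{CST} constructed such paths in rectangles in constant parallel time. Umans and Lenhart \cite{UL} found a polynomial-time algorithm for Hamiltonian cycles in two-dimensional grid graphs without holes.

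For longest paths in rectangles, a linear-time algorithm appeared in \cite{KBA}. Keshavarz-Kohjerdi and Bagheri \cite{KB} then obtained the result that is our starting point: in a fault-free two-dimensional mesh, every processor can compute its successor on a common longest $(s,t)$-path in constant time, without communication.

Later work has treated faults one shape at a time. Linear-time sequential algorithms for longest paths are known for L-shaped \cite{KBL}, C-shaped \cite{KBC} and O-shaped \cite{KO,KBO} grid graphs. Each of these is a rectangle with a single rectangle removed, and \cite{KBO} records the case of a limited number of holes as open. Hamiltonian cycles in rectangles with at most two faulty vertices are studied in \cite{KY,YLL,Xie}. In higher dimensions, fault-free three-dimensional meshes are treated in \cite{AB}, and Stewart and Xiang \cite{SX} give worst-case optimal bounds for long paths in $d$-dimensional tori of even side with at most $2d-2$ faults.

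In this paper we solve the problem in constant parallel time for every fixed dimension and every fixed number of faulty blocks. A \emph{block} is any box of vertices. Blocks may be single vertices, may overlap or touch the boundary, and may leave passages of any width. An \emph{operation} is a memory access, comparison, addition, subtraction, multiplication or integer division on words of $O(\log n)$ bits, where $n$ is the number of vertices of the mesh.

\begin{thm}\label{thm:main}
There are a computable function $f$ and a deterministic algorithm with the following property. Let $G$ be a $d$-dimensional mesh with $k$ blocks removed, given by its side lengths and the corners of the blocks, and let $s\ne t$ be vertices of $G$. In $f(d,k)$ operations the algorithm decides whether $G$ has an $(s,t)$-path. If so, it also computes $L=L(G,s,t)$ and a description of a longest $(s,t)$-path $P$, from which
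\begin{enumerate}
\item[(a)] $P$ can be listed in $O(d^2L)$ operations;
\item[(b)] for any vertex $x$, $2^{O(d)}\log(k+2)$ operations suffice to decide whether $x$ is on $P$ and to find its predecessor, its successor and its position;
\item[(c)] for any $1\le r\le L$, the $r$-th vertex of $P$ can be found within the same bound.
\end{enumerate}
In particular, for fixed $d$ and $k$, one processor per vertex suffices to construct $P$ in constant time without communication.
\end{thm}

The result of \cite{KB} is the successor part of (b) for $d=2$ and $k=0$. For L-, C- and O-shaped grid graphs the theorem adds constant parallel time to the known linear sequential time. For arbitrary fixed $k$ we know of no earlier polynomial-time algorithm, even when $d=2$. In particular, the theorem answers the question in \cite{KBO} when the outer boundary and the holes are rectangles.

Our function $f$ is enormous, and for a fault-free rectangle the algorithm of \cite{KB} remains the practical choice. Some superpolynomial growth is unavoidable unless P$=$NP. This follows from \cite{IPS}, since a connected two-dimensional grid graph with $n$ vertices is an $n\times n$ mesh with at most $n^2$ blocks removed.

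Several ingredients come from earlier work. Reducing an instance to a small one while preserving parities is the idea behind the stripping of \cite{IPS} and the peeling of \cite{CST,KB}, and these papers also join paths and cycles along parallel edges. Finding a factor first and merging its cycles afterwards is the strategy of \cite{UL}. For thin passages we use the connectivity states of the transfer-matrix method \cite{SS}. The main new step is to show that cycles can always be merged in the thick parts of the graph if we are allowed to insert layers. This requires neither planarity nor a list of forbidden configurations.

Section 2 fixes the notation and recalls two classical results. Section 3 proves the reduction and gives the sequential algorithm. Section 4 derives the parallel algorithm, and Section 5 concludes.

\section{Preliminary results}

Write $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$-th unit vector. The \emph{mesh} $M(n_1,\dots,n_d)$ has vertex set $[n_1]\times\dots\times[n_d]$, and two vertices are adjacent if they differ by some $\pm e_i$. A \emph{box} is a product of integer intervals. A grid graph is always given together with its mesh, and we identify it with its vertex set. A vertex $v$ is \emph{white} if its coordinate sum is even and \emph{black} otherwise. We put $\chi(v)=1$ and $\chi(v)=-1$, respectively. A \emph{layer} perpendicular to axis $i$ is a set $\{x:x_i=c\}$.

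A \emph{subdivision} $\Pi$ of a mesh partitions each $[n_i]$ into intervals, say $m_i$ of them. Its \emph{size} is $m_1+\dots+m_d$. Numbering the intervals in order gives a projection $\pi$ onto $M(m_1,\dots,m_d)$, whose fibers are boxes called \emph{cells}. If $G$ is a union of cells, we write $G/\Pi=\pi(G)$ and call $G$ an \emph{expansion} of $G/\Pi$. Vertices and layers are said to lie \emph{over} their projections. The \emph{weight} of a vertex of $G/\Pi$ is the number of vertices in its cell.

Conversely, an expansion of a given grid graph is specified by giving each layer a positive \emph{height}, the length of the corresponding interval. Heights that we do not mention are $1$. A subdivision or expansion is \emph{odd} if all heights are odd. The following facts are immediate.
\begin{itemize}
\item[(E1)] The projection of an edge is an edge or a vertex, and the preimage of a connected set is connected.
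\item[(E2)] An odd expansion of an odd expansion is odd. If $\Pi'$ is finer than $\Pi$ and both are odd, then $G/\Pi'$ is an odd expansion of $G/\Pi$.
\item[(E3)] In an odd expansion, the corners of the cell of $v$ have the color of $v$, and the sum of $\chi$ over this cell is $\chi(v)$.
\end{itemize}

A \emph{system} is a subgraph consisting of an $(s,t)$-path and any number of cycles, all vertex-disjoint. Let $uv$ be an edge of a system $F$, and let $u'v'$ be the opposite edge of a unit square $uvv'u'$ of the grid graph. If $u',v'\notin V(F)$, a \emph{detour} replaces $uv$ by the path $uu'v'v$. If $u'v'$ is an edge of another component of $F$, a \emph{switch} replaces $uv,u'v'$ by $uu',vv'$. Both operations give a system, and a switch merges the two components.

We use Menger's theorem and the usual criterion for factors of bipartite graphs.

\begin{lem}[Menger; see \cite{Die}]\label{lem:menger}
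If a graph has no $p$ vertex-disjoint paths from a vertex set $A$ to a vertex set $A'$, then some set of fewer than $p$ vertices meets every path from $A$ to $A'$.
\end{lem}

\begin{lem}\label{lem:factor}
Let $b$ be a nonnegative integer function on the vertices of a grid graph $\Phi$. For $X\subseteq\Phi$, let $\beta(X)=\sum_{v\in X}\chi(v)b(v)$, and let $e^+(X)$ count the edges with white end in $X$ and black end outside $X$. Then $\Phi$ has a spanning subgraph with degrees $b$ if and only if $\beta(\Phi)=0$ and $\beta(X)\le e^+(X)$ for all $X$.
\end{lem}

\begin{proof}
Direct the edges from white to black with capacity $1$. Join a source to each white $v$, and each black $v$ to a sink, with capacity $b(v)$. The cut whose source side contains exactly the vertices of $X$ has capacity $\sum_{v\text{ white}}b(v)+e^+(X)-\beta(X)$. Apply the integral max-flow min-cut theorem \cite{Die}.
\end{proof}

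\section{The sequential algorithm}

The algorithm contracts the middle of every long interval on which the faults do not change. It then finds a heaviest path in the quotient and lifts it back. We begin with the lifting.

\begin{lem}\label{lem:lift}
Let $C$ be a path or a cycle in a grid graph. Every odd expansion contains a path or a cycle, respectively, with vertex set $\pi^{-1}(V(C))$. In the case of a path, its ends lie over the ends of $C$.
\end{lem}

\begin{proof}
It suffices to expand one axis $i$, which we call vertical. Each cell is then a \emph{column} of odd height, with a bottom and a top. Suppose that $u$ and $v$ are horizontally adjacent, and number their columns $u^1,\dots,u^H$ and $v^1,\dots,v^H$, both from the bottom or both from the top. The path
\[
u^1v^1v^2u^2u^3v^3\cdots u^Hv^H
\]
is a \emph{ladder}, and its horizontal edges are its \emph{rungs}. It covers both columns, and it begins and ends on opposite sides.

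Orient $C$. By \emph{default}, traverse the columns of white vertices upwards and those of black vertices downwards. Along a horizontal edge of $C$ these traversals join up. This settles the case of a cycle with no vertical edge.

Otherwise, delete the vertical edges of $C$ to split it into \emph{runs}. Consider a run $v_1,\dots,v_\ell$. We must enter the column of $v_1$ at the bottom if its predecessor is $v_1-e_i$, and at the top if it is $v_1+e_i$. In the same way the successor of $v_\ell$ prescribes the side of exit. At an end of $C$ nothing is prescribed. Call the start or the end of the run \emph{bad} if the default traversal violates the prescription there.

Case 1. Both are bad and $\ell\le3$, or one is bad and $\ell=1$. Reverse the traversal of every column of the run. This meets all prescriptions. Indeed, if $\ell=1$ and two sides are prescribed, then they are opposite, so both are violated or neither is.

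Case 2. Otherwise, use a ladder on $v_1,v_2$ if the start is bad, a ladder on $v_{\ell-1},v_\ell$ if the end is bad, and the default elsewhere. The required pairs exist and are disjoint. The default traversal of two consecutive columns begins and ends on the same side. Hence a ladder can correct the bad side and leave the other one unchanged.

The traversals of the runs are joined by the edges over the vertical edges of $C$.
\end{proof}

We call this construction \emph{lifting}. For each axis it divides $C$ into \emph{units}: single vertices, whose columns are traversed straight, and pairs, which become ladders. The units are traversed in their order on $C$. The unit of $v$ and the side on which its traversal begins depend only on the vertices within distance $3$ of $v$ along $C$, and not on the heights.

The harder task is to show that some longest path is a lift from a graph of bounded size. We first study what can be gained by inserting layers.

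\begin{defn}
A \emph{frame} is a grid graph with two distinct vertices $s,t$, in which some layers containing neither $s$ nor $t$ are declared \emph{elastic}. In an expansion of a frame, only elastic layers may have height greater than $1$, and the layers over them are the new elastic layers. A vertex in no elastic layer is \emph{rigid}. A \emph{sheet} is a component of the part of the graph in an elastic layer, considered together with that layer. It is \emph{wide} if one of its vertices lies in a second elastic layer, and \emph{narrow} otherwise.
\end{defn}

If $S$ is a sheet in a layer $\Lambda$ and $\Lambda'$ lies over $\Lambda$, then $\pi^{-1}(S)\cap\Lambda'$ is a sheet by (E1). We say that it lies over $S$. It projects onto $S$, and it is wide exactly when $S$ is. If two different sheets intersect, they are perpendicular to different axes, so any two sheets over them also intersect.

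\begin{defn}
Let $F$ be a system in a frame $T$. A sheet is \emph{full} if it is contained in $V(F)$. A \emph{refinement} of $(T,F)$ is an odd expansion $T'$ of $T$ with a system $F'$ such that
\begin{itemize}
\item[(R1)] the preimage of each component of $F$ lies in one component of $F'$, and
\item[(R2)] each component of $F'$ contains such a preimage.
\end{itemize}
\end{defn}

A refinement of a refinement is a refinement. Lifting all components, making a detour and making a switch each give a refinement. By (R1), a sheet over a full sheet is full, and a sheet over one that meets $F$ meets $F'$.

\begin{lem}\label{lem:fill}
If a sheet $S$ meets $F$, then some refinement of $(T,F)$ has a full sheet over $S$.
\end{lem}

\begin{proof}
If $S$ is not full, it has an edge $uv$ with $u\in V(F)$ and $v\notin V(F)$. Give the layer of $S$ height $3$ and lift. Whether the column of $u$ is straight or part of a ladder, its middle vertex is incident with a vertical edge of the system. The column of $v$ is uncovered, so we can make a detour from this edge into it. The middle sheet over $S$ now has fewer uncovered vertices than $S$ had. Repeat with this sheet.
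\end{proof}

\begin{lem}\label{lem:merge}
If a full wide sheet $S$ meets two components of $F$, then $(T,F)$ has a refinement with fewer components.
\end{lem}

\begin{proof}
Let $S$ be perpendicular to axis $i$. We first arrange that two adjacent vertices of $S$ are single units for axis $i$. Choose $x\in S$ in an elastic layer perpendicular to another axis. Give that layer height $7$ and lift. Let $S'$ be the sheet over $S$.

Case 1. The unit of $x$ in this lifting was contained in $S$. Then seven consecutive vertices of the new system lie in $S'$. For axis $i$, they belong either to a cycle with no vertical edge, all of whose units are single, or to a run of at least seven vertices, whose third and fourth vertices are single units.

Case 2. The vertex $x$ was paired with $y=x\pm e_i$. The ladder contains a subpath $y'x'x''y''$ with $x',x''$ over $x$ and $y',y''$ over $y$. For axis $i$, the vertices $x',x''$ form a run that is entered and left on the same side. Its start and end are thus both bad or both not bad, and so $x'$ and $x''$ are single units.

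The number of components is unchanged, and $S'$ is full and meets two of them. We may therefore assume that $S$ itself has the stated property.

Give the layer of $S$ height $H=4|S|+5$ and lift. Write the preimage of $S$ as $S\times[H]$, and call the second coordinate the \emph{level}. For $v\in S$, let $\lambda(v)$ be the component containing the column of $v$. Since $S$ is connected, some $a\in S$ has a neighbor in $S$ with a different value of $\lambda$.

An interval $Z$ of levels is a \emph{window} for a matching $\mu$ of $S$ if the edges of the system inside $S\times Z$ are exactly the following:
\begin{itemize}
\item all vertical edges in the columns of unmatched vertices;
\item for each $uv\in\mu$, all rungs $(u,z)(v,z)$, and one vertical edge between any two consecutive levels, alternately in the columns of $u$ and $v$.
\end{itemize}
Initially $\{2,\dots,H-1\}$ is a window for the matching formed by the pairs. Moreover, $S$ has a \emph{free edge}, meaning an edge with both ends unmatched.

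Suppose that $|Z|\ge3$ and that an unmatched vertex $w$ has a neighbor $v$ with $\lambda(v)\ne\lambda(w)$. The column of $v$ has a vertical edge of the system in the window, and the parallel edge in the column of $w$ is in the system too. A switch then finishes the proof. We stop as soon as this situation occurs.

Until then, we can \emph{slide} the matching. Let $uv\in\mu$ and let $w$ be an unmatched neighbor of $v$, so that $\lambda(u)=\lambda(v)=\lambda(w)$. For each edge $(v,z)(v,z+1)$ of the system in the window, replace the subpath
\[
(u,z)\,(v,z)\,(v,z+1)\,(u,z+1)
\]
by the edge $(u,z)(u,z+1)$. Then cover the two released vertices by a detour from $(w,z)(w,z+1)$. The result is a system whose components have the same vertex sets as before. After its first and last levels are dropped, $Z$ is a window for $\mu-uv+vw$.

Let $xy$ be a free edge and let $v$ be a neighbor of $y$. If $v$ is unmatched, then $yv$ is free. If $uv\in\mu$, slide $uv$ to $vy$ and then $vy$ to $yx$. Now $uv$ is free. Following a path in $S$ to $a$, we therefore make $a$ unmatched in at most $2|S|$ slides. The window still has at least $H-2-4|S|=3$ levels, so a switch is available.
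\end{proof}

Next we transfer a path from a large expansion to a bounded one, at the price of creating cycles.

\begin{defn}
A frame $T$ is \emph{separated} if no two elastic layers are consecutive. If $h$ assigns a positive \emph{even} height to every elastic layer, $T^h$ denotes the corresponding expansion. We write $T^N$ when all these heights equal $N$. A \emph{tube} of $T^h$ is the preimage of a narrow sheet of $T$. The \emph{bulk} is the union of the wide sheets of $T^h$. A \emph{region} is a tube or a component of the bulk. A system is \emph{linked} if it becomes connected when all bulk components that it meets are added to it.
\end{defn}

Let $T$ be separated. The rigid vertices and the regions partition $T^h$. A tube over $S$ has the form $S\times[H]$. An edge leaving it is perpendicular to $S$ and, because $T$ is separated, ends at a rigid vertex. Hence no edge joins two regions. Call the two ends of each one-dimensional cell of $T^h$ its \emph{ports}. A nonrigid vertex with a rigid neighbor is a port, and it has only one such neighbor. Rigid vertices, ports and regions correspond in the obvious way for different $h$, and we identify them.

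We shall repeatedly use the following observation.
\begin{itemize}
\item[(E4)] Let $h\ge h'$. Over each elastic layer $\Lambda$ of $T$ select any one layer of $T^{h'}$, and give it height $h(\Lambda)-h'(\Lambda)+1$. This odd expansion of $T^{h'}$ is $T^h$.
\end{itemize}
A layer over $\Lambda$ is \emph{inner} if it is neither the first nor the last one. If all selected layers are inner, then each port has the corresponding port as its only preimage.

\begin{lem}\label{lem:transfer}
Let $T$ be a separated frame with $q$ vertices, and let $N=2(2q+1)^{2q}+4$. If $h\ge N$ and $P$ is an $(s,t)$-path in $T^h$, then $T^N$ has a linked system $F$ that contains the same rigid vertices and meets the same regions as $P$. If $P$ is Hamiltonian, then $F$ can be chosen spanning.
\end{lem}

\begin{proof}
Put in $F$ the rigid vertices of $P$ and the edges of $P$ incident with them. Deleting the rigid vertices from $P$ leaves disjoint paths, each within one region and with two distinct ports as ends. Call these ends \emph{terminals}. There are at most $2q$ ports, and $P$ meets exactly the regions that contain a terminal. We replace these paths in the tubes and in the bulk separately.

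Consider a tube $S\times[H]$ with $H>N$. For $2\le z\le H-2$, record the parity of $z$, the edges used between levels $z$ and $z+1$, and the way in which the paths in levels $1,\dots,z$ pair up these edges and the terminals of level $1$. A record is a parity and a partial pairing of two copies of $S$, so there are at most $2(2q+1)^{2q}<H-3$ possible records. Hence two values $z<z'$ have the same record. Delete levels $z+1,\dots,z'$ and glue the remaining parts together. We obtain disjoint paths joining the same pairs of terminals, and they cover the tube if the old ones did.

Repeat this until the height $H$, which stays even and at least $4$, is at most $N$. Then give level $2$ height $N-H+1$ and lift the paths. They now lie in $S\times[N]$, and we put them in $F$.

Let $\Phi$ be the bulk of $T^N$. We distinguish two cases.

Case 1. $P$ is not Hamiltonian. Let $P$ have $p\le q$ paths in the bulk, and let $A$ and $A'$ be the disjoint sets of their first and last vertices. We claim that $\Phi$ has $p$ disjoint paths from $A$ to $A'$. Otherwise Lemma \ref{lem:menger} gives a separating set $Y$ with $|Y|<p$. Apply (E4), selecting inner layers that miss $Y$. The preimage of $Y$ has $|Y|$ vertices. Each of the $p$ paths projects to a walk from $A$ to $A'$ in $\Phi$, so it meets this preimage. This contradiction proves the claim. Put the new paths in $F$. Every terminal in $\Phi$ is an end of one of them.

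Case 2. $P$ is Hamiltonian. Let $b=1$ on the terminals and $b=2$ on the other vertices of the bulk. The bulk of $T^h$ has a spanning subgraph with these degrees, and we claim that $\Phi$ has one too. By (E3) and (E4), $\beta(\Phi)=0$. By Lemma \ref{lem:factor}, it remains to exclude a set $X\subseteq\Phi$ with $\beta(X)>e^+(X)$.

Suppose that $X$ is such a set. Fix an elastic layer $\Lambda$ of $T$, perpendicular to axis $i$, and define a spanning subgraph $D$ of $\Phi$ cell by cell. In a one-dimensional cell, take the whole path. Partition every other cell into $N\times2$ rectangles and take their boundary cycles. Whenever the cell extends along axis $i$, choose the long sides parallel to that axis. The degrees of $D$ are $1$ at ports and $2$ elsewhere.

Among the edges of $D$ with exactly one end in $X$, let $m^+$ have that end white and $m^-$ have it black. Then
\[
e^+(X)<\beta(X)\le\sum_{v\in X}\chi(v)\deg_D(v)+2q=m^+-m^-+2q .
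\]
Direct the edges of $D$ from black to white, and all other edges of $\Phi$ from white to black. The number of arcs leaving $X$ is $e^+(X)-m^++m^-$, which is less than $2q$.

Number the layers over $\Lambda$ from $1$ to $N$. There are at least $2q$ pairs $\{2,3\},\dots,\{N-2,N-1\}$. So for one such pair $\{z,z+1\}$, no arc within the union of these two layers leaves $X$. Let $uv$ be an edge of $\Phi$ in layer $z$. In the square $u,v,v+e_i,u+e_i$, the two edges parallel to axis $i$ belong to $D$ and the other two do not. The square is therefore a directed cycle, so $X$ contains all its vertices or none. Thus no edge of $\Phi$ in the inner layer $z$ has exactly one end in $X$.

Select such a layer for every $\Lambda$, apply (E4), and let $X'$ be the preimage of $X$. A vertex with more than one preimage has $b=2$, as do its preimages. Hence $\beta(X')=\beta(X)$ by (E3). An edge of $\Phi$ with exactly one end in $X$ is contained in no selected layer. It therefore has exactly one edge over it, and the colors of the ends are preserved by (E3). Hence $e^+(X')=e^+(X)<\beta(X')$, contrary to Lemma \ref{lem:factor} for the bulk of $T^h$. This proves the claim, and we put the spanning subgraph of $\Phi$ in $F$.

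In both cases $s$ and $t$ have degree $1$ in $F$, and its other vertices have degree $2$. So $F$ is a system, and it is spanning in Case 2. It meets exactly the regions that contain a terminal. Two successive rigid vertices of $P$ are either joined in $F$, by an edge or through a tube, or attached by edges of $F$ to the same bulk component. Every tube path of $F$, and every bulk component met by $F$, is attached to a rigid vertex of $P$. Hence $F$ is linked.
\end{proof}

The next lemma removes the cycles.

\begin{lem}\label{lem:connect}
Let $T$ be separated and let $F$ be a linked system in $T^N$. Then $(T^N,F)$ has a refinement $(T',P')$ such that $P'$ is an $(s,t)$-path and, over each elastic layer of $T^N$, there is a layer of $T'$ in which $P'$ covers every vertex of the regions met by $F$.
\end{lem}

\begin{proof}
Suppose that $F$ meets one level of a tube but not an adjacent level. A vertex of $F$ in the former level has degree $2$ and at most one vertical edge in $F$. It therefore has a horizontal edge in $F$, from which we can make a detour into the latter level. So we may assume that $F$ meets all sheets of every tube that it meets.

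The sheets in a bulk component $\Gamma$ have a connected intersection graph. To see this, take an edge $uv$ of $\Gamma$ with $v=u+e_i$. If $u$ lies in an elastic layer perpendicular to another axis, then $u$ and $v$ lie in a common sheet. Otherwise they lie in consecutive elastic layers perpendicular to axis $i$. As $T$ is separated, these lie over the same layer of $T$, so the sheets of $u$ and $v$ are translates $S$ and $S+e_i$. Since $S$ is wide, some $x\in S$ lies in a second sheet. That sheet contains $x+e_i$ as well, and so it meets both.

We can thus order the sheets of the regions met by $F$ so that each meets $F$ or an earlier sheet. We process them in this order. Throughout, we keep one \emph{chosen} layer over each elastic layer of $T^N$, and after each refinement the new chosen layer is taken over the old one. For a sheet $S$ of $T^N$, let $\widehat S$ be the sheet over it in the chosen layer.

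When the turn of $S$ comes, $\widehat S$ meets the current system, either because $S$ meets $F$ or because $\widehat S$ intersects a sheet that is already full. Apply Lemma \ref{lem:fill} to $\widehat S$, and choose the layer of the full sheet that it provides. The sheets treated earlier remain full. In the end all the sheets $\widehat S$ are full, which is the required covering property.

Now apply Lemma \ref{lem:merge} as long as possible. This process ends, since the number of components decreases. Afterwards each full wide sheet lies in one component of the system. For a bulk component $\Gamma$ met by $F$, the sheets $\widehat S$ with $S\subseteq\Gamma$ have a connected intersection graph, so they all lie in the same component. Their union projects onto $\Gamma$. By (R1), this component contains the preimages of all components of $F$ that meet $\Gamma$. Since $F$ is linked, one component contains the preimage of all of $F$. By (R2) it is the only component.
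\end{proof}

\begin{lem}\label{lem:bound}
From a separated frame $T$ one can compute an integer $g(T)$ such that the following hold for all even $h\ge g(T)$.
\begin{enumerate}
\item[(a)] The vertex set of every longest $(s,t)$-path of $T^h$ is obtained from a union of cells by deleting at most $g(T)$ vertices.
\item[(b)] If $T^h$ has a Hamiltonian $(s,t)$-path, then so does $T^{h'}$ for some even $h'\le g(T)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $N$ from Lemma \ref{lem:transfer}. For each of the finitely many linked systems $F$ in $T^N$, enumerate odd expansions and their paths until a pair $(T',P')$ as in Lemma \ref{lem:connect} is found. Let $g(T)$ be the maximum of $N$ and the numbers of vertices in the meshes of these frames $T'$. Each $T'$ equals $T^{h'}$ for some $h'\le g(T)$. The values of $h'$ are indeed even, being sums of $N$ odd numbers.

Let $P$ be a longest $(s,t)$-path in $T^h$. Take $F$ from Lemma \ref{lem:transfer}, and take the pair $(T',P')$ found for it. If $P$ is Hamiltonian, then $F$ is spanning and $P'$ is Hamiltonian by (R1). This proves (b).

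For (a), let $U$ be the union of the regions of $T^h$ met by $P$. Apply (E4) to $T'$, selecting layers with the covering property of Lemma \ref{lem:connect}, and lift $P'$ to $T^h$. A vertex of these regions that $P'$ misses lies in no selected layer, so it has only one preimage. The lifted path therefore misses at most $g(T)$ vertices of $U$. It also contains all rigid vertices of $P$. Since it is no longer than $P$, the path $P$ misses at most $g(T)$ vertices of $U$. Finally, $U$ together with the rigid vertices of $P$ is a union of cells containing $P$.
\end{proof}

Lemma \ref{lem:bound} needs every interval to be either a singleton or very long. A standard pigeonhole argument provides this. Fix $d$, and let $\gamma(a)$ be the maximum of $2$ and the values $g(T)$ for separated frames in meshes $M(m_1,\dots,m_d)$ with $m_1+\dots+m_d\le a$. This function is computable and nondecreasing. Let $\alpha(a)$ be the result of applying $x\mapsto x+\gamma(x)$ to the number $3a$, $a$ times.

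\begin{lem}\label{lem:gap}
For every subdivision of size at most $a$ there is a finer one, of some size $a'\le\alpha(a)$, in which the intervals other than singletons are pairwise nonconsecutive and have even length at least $\gamma(a')$.
\end{lem}

\begin{proof}
From the end of each interval that is not a singleton, split off one or two singletons so that the remainder is even or empty. The size is now at most $3a$. While some remainder is shorter than $\gamma(x)$, where $x$ is the current size, split it into singletons. This happens at most $a$ times, and each time the size grows by at most $\gamma(x)$.
\end{proof}

Suppose that a grid graph is a union of cells of such a subdivision, and that $\{s\}$ and $\{t\}$ are among these cells. Declare elastic the layers of the quotient whose intervals are not singletons. The grid graph is then $T^h$ for a separated frame $T$ and an even $h\ge g(T)$, so Lemma \ref{lem:bound} applies to it.

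We can now define the reduced instance. Put
\[
a_1=\alpha\bigl(d(2k+5)\bigr),\qquad
a_2=\alpha\bigl(a_1+2d\gamma(a_1)\bigr),\qquad
B=a_2\gamma(a_2).
\]
The number $B$ is computable from $d$ and $k$.

\begin{defn}\label{def:kernel}
Let $G$ be a $d$-dimensional mesh with $k$ blocks removed. The \emph{basic} subdivision $\Pi_0$ cuts each axis just before and just after the projections of the blocks, of $s$ and of $t$. The odd subdivision $\Pi^*$ divides each interval $I$ of $\Pi_0$ as follows. If $|I|\le2B+2$, it is split into singletons. Otherwise its first $B$ and its last $B$ or $B+1$ elements become singletons, leaving one \emph{middle} interval of odd length. The \emph{kernel} is the weighted graph $G/\Pi^*$.
\end{defn}

The basic subdivision has at most $2k+5$ intervals on each axis, and $G$ is a union of its cells. The mesh of the kernel thus has at most $((2k+5)(2B+2))^d$ vertices.

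\begin{thm}\label{thm:kernel}
The graph $G$ has an $(s,t)$-path if and only if its kernel does. In that case $L(G,s,t)$ is the maximum weight of an $(s,t)$-path in the kernel.
\end{thm}

\begin{proof}
By Lemma \ref{lem:lift}, an $(s,t)$-path of weight $W$ in the kernel lifts to an $(s,t)$-path with $W$ vertices in $G$. Conversely, let $P$ be a longest $(s,t)$-path of $G$.

We first find an odd subdivision $\Pi$, finer than $\Pi_0$ and of size at most $B$, and an $(s,t)$-path $Q$ in $G/\Pi$ whose preimage is $V(P)$. Apply Lemma \ref{lem:gap} to $\Pi_0$, obtaining size at most $a_1$. By Lemma \ref{lem:bound}(a), $V(P)$ is a union of cells with at most $\gamma(a_1)$ vertices deleted. Make each of these vertices a cell, which adds at most $2d\gamma(a_1)$ intervals. Then apply Lemma \ref{lem:gap} again, obtaining size at most $a_2$.

The grid graph induced by $V(P)$ is now a union of cells. It has the form $T^h$ with $T$ separated and $h\ge g(T)$, and $P$ is Hamiltonian in it. Lemma \ref{lem:bound}(b) gives a Hamiltonian $(s,t)$-path $Q$ of $T^{h'}$, where $h'\le g(T)\le\gamma(a_2)$. Split the interval of each elastic layer $\Lambda$ into $h'(\Lambda)-1$ singletons and one interval of odd length $h(\Lambda)-h'(\Lambda)+1$. This gives $\Pi$, since $V(P)/\Pi=T^{h'}$.

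It remains to pass from $\Pi$, which depends on $P$, to $\Pi^*$. Suppose that $\Pi$ divides an interval $I$ of $\Pi_0$ into $r\le B$ parts. Changing their lengths while keeping the sum $|I|$ does not change the graph $G/\Pi$. With all other lengths fixed, the weight of $Q$ is an affine function of these $r$ lengths. Give length $|I|-r+1$ to a part with the largest coefficient, and length $1$ to the others. The weight of $Q$ does not decrease, and the lengths remain odd because $|I|\equiv r\pmod2$. Do this for each $I$ in turn.

The largest part of each $I$ now omits at most $B-1$ elements of $I$. It therefore contains the middle interval of $I$, if there is one. So $\Pi^*$ is finer than $\Pi$, and by (E2) the kernel is an odd expansion of $G/\Pi$. The lift of $Q$ to the kernel has the same preimage in $G$ as $Q$. Its weight is thus at least $|V(P)|$.
\end{proof}

This leads to Algorithm \ref{alg:seq}.

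\begin{algorithm}[htb]
\caption{Longest path in a mesh with faulty blocks}\label{alg:seq}
\begin{algorithmic}
\STATE \textbf{Step 1.} Compute $B$, the subdivision $\Pi^*$, the kernel $G_0$ and its weights.
\STATE \textbf{Step 2.} By exhaustive search, find the lexicographically first $(s,t)$-path $P_0$ of maximum weight $L$ in $G_0$. If there is no $(s,t)$-path, report this and stop.
\STATE \textbf{Step 3.} For $j=1,\dots,d$, lift $P_{j-1}$ along axis $j$ to obtain $P_j$.
\STATE \textbf{Step 4.} Return $P=P_d$.
\end{algorithmic}
\end{algorithm}

The algorithm is correct by Theorem \ref{thm:kernel}. The number of operations in Steps 1 and 2 is bounded by a computable function $f(d,k)$, and no path weight exceeds the number of vertices of the mesh. Each of the $d$ liftings in Step 3 writes at most $L$ vertices, with $O(d)$ operations per vertex. This proves Theorem \ref{thm:main} up to and including part (a).

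The ends of the path need not be prescribed.

\begin{cor}
For a $d$-dimensional mesh with $k$ blocks removed, the number $L$ of vertices of a longest path with arbitrary ends, or of a longest cycle if there is one, can be found in a number of operations bounded by a computable function of $d$ and $k$. The path or cycle can be listed in $O(d^2L)$ further operations.
\end{cor}

\begin{proof}
Form the kernel from the blocks alone, find a heaviest path or cycle in it, and lift it. To prove optimality we may assume that $G$ has an edge. A longest path is a longest $(s,t)$-path between its own ends, and so is a longest cycle with one edge $st$ deleted. The proof of Theorem \ref{thm:kernel} gives $\Pi$ and $Q$ for these $s$ and $t$. In the case of a cycle, $Q$ has adjacent ends and more than two vertices, so it closes to a cycle. The last two paragraphs of that proof apply unchanged to the basic subdivision of the blocks alone, because Lemma \ref{lem:lift} holds for all paths and cycles.
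\end{proof}

\section{The parallel algorithm}

We use the model of \cite{CST,KB}. There is one processor for each vertex of the mesh, and it knows its own coordinates and the input, which now includes the corners of the blocks. Every processor performs Steps 1 and 2 of Algorithm \ref{alg:seq} by itself. These steps are deterministic, so all processors obtain the same path $P_0$. We show that Step 3 can be evaluated at a single vertex.

Let $G_j$ be the graph obtained from the kernel by expanding axes $1,\dots,j$. Thus $P_j$ is a path of $G_j$, and $G_d=G$. For $x\in G_j$, let $\omega_j(x)$ be the number of vertices of $G$ over $x$, which is a product of $d-j$ heights. For $x$ on $P_j$, let $\rho_j(x)$ be the total $\omega_j$-weight of the vertices before $x$ on $P_j$. The position of $x$ on $P$ is $\rho_d(x)+1$. The predecessors, successors and values $\rho_0$ on $P_0$ are stored in a table during Step 2.

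The traversal of a unit of $P_{j-1}$ is a subpath of $P_j$ with the same total weight as the unit. Suppose that $x$ lies over a unit with first vertex $u$. Let $x$ be the $z$-th vertex of its column, counted from the side on which the traversal of the unit begins. If the unit is single, then
\begin{equation}\label{eq:single}
\rho_j(x)=\rho_{j-1}(u)+(z-1)\,\omega_j(x).
\end{equation}
If it is a pair and $x\bar x$ is the rung through $x$, then
\begin{equation}\label{eq:pair}
\rho_j(x)=\rho_{j-1}(u)+(z-1)\bigl(\omega_j(x)+\omega_j(\bar x)\bigr)+\varepsilon\,\omega_j(\bar x).
\end{equation}
Here $\varepsilon=1$ if $\bar x$ precedes $x$, and $\varepsilon=0$ otherwise. The end of the rung over $u$ comes first exactly when $z$ is odd. Processor $x$ calls Locate$(d,x)$, given in Algorithm \ref{alg:par}.

\begin{algorithm}[htb]
\caption{The neighbors and the position of a vertex on $P_j$}\label{alg:par}
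\begin{algorithmic}
\STATE \textbf{procedure} Locate$(j,x)$
\end{algorithmic}
\begin{algorithmic}[1]
\STATE If $j=0$, answer from the table.
\STATE Project $x$ along axis $j$ to a vertex $v$, and call Locate$(j-1,v)$. If $v$ is not on $P_{j-1}$, report that $x$ is not on $P_j$ and stop.
\STATE Call Locate$(j-1,\cdot)$ for the two vertices before $v$ and the two after $v$, as far as they exist.
\STATE Determine the unit of $v$ and its traversal as in Lemma \ref{lem:lift}.
\STATE Read the predecessor and the successor of $x$ from this traversal. If $x$ is its first or last vertex, the missing neighbor is $x+(v'-v)$, where $v'$ is the predecessor or successor of $v$, respectively, if it exists.
\STATE Return these neighbors and the value $\rho_j(x)$ given by (\ref{eq:single}) or (\ref{eq:pair}).
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
The at most five recursive calls reveal all vertices within distance $3$ of $v$ on $P_{j-1}$, and the value of $\rho_{j-1}$ at the first vertex of the unit of $v$. This is all that lines 4--6 require, so Locate is correct by induction on $j$. Each axis has at most $2k+5$ intervals of $\Pi^*$ that are not singletons. A binary search among them computes the projection in $O(\log(k+2))$ operations. The remaining work of a call takes $O(d)$ operations, and there are $O(5^d)$ calls. This proves (b).

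For (c), we find for $j=0,\dots,d$ the vertex $x^{(j)}$ of $P_j$ with
\[
\rho_j(x^{(j)})<r\le\rho_j(x^{(j)})+\omega_j(x^{(j)}).
\]
Then $x^{(d)}$ is the answer. For $j\ge1$, the vertex $x^{(j)}$ lies over the unit of $x^{(j-1)}$, which five calls of Locate determine. By (\ref{eq:single}) and (\ref{eq:pair}), one division gives $z$, and one comparison gives the end of the rung.

It remains to find $x^{(0)}$ without a search whose length depends on $B$. Let $K$ be the number of vertices of $P_0$, and let $y_1<\dots<y_K$ be the values of $\rho_0$. We need the largest $y_p\le r-1$. We use the branching-bit idea of fusion trees \cite{FW}, with tables that are built in Step 2. Let $J$ consist of the highest bit positions in which two of the $y_p$ differ. These are the branching positions of their binary trie, so $|J|<K$.

We first show how to read the $J$-bits of $y=r-1$ with $O(1)$ operations when bitwise masking is available. Let $y'$ be $y$ with all other bits cleared. There are at most $2^K$ possible values of $y'$. By \cite{FW}, one multiplication and one mask compress them injectively into a field of $O(K^4)$ bits, which can index a table. The table gives the key $y_p$ reached by following the $J$-bits of $y$ in the trie. The highest bit in which $y$ and $y_p$ differ, and one more lookup, then determine the predecessor of $y$, as in \cite{FW}.

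Bitwise operations are not among the operations listed in Section 1, however. With those operations alone we find $x^{(0)}$ by binary search, at a cost of $O(\log K)$. Thus \emph{the bound in (c) holds as stated when bitwise Boolean operations are also allowed, and otherwise it holds with an additional term $O(\log K)=O(d\log((k+1)B))$.} This term depends only on $d$ and $k$.
\end{proof}

Parts (a) and (b) use no bitwise operations. Hence every processor finishes after $f(d,k)+2^{O(d)}\log(k+2)$ operations, and no processor reads anything computed by another. This proves the last assertion of Theorem \ref{thm:main}.

For fixed $d$ and $k$, a query of type (c) takes constant time in either model. So any number $p$ of processors can write $P$ into an array, in path order, in $O(1+L/p)$ time without communication. Each of them simply handles $\lceil L/p\rceil$ positions.

\section{Conclusion and future work}

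For every fixed dimension and every fixed number of faulty blocks, a longest path between two given vertices of a mesh can be lifted from a weighted kernel of bounded size. This gives its length in a constant number of operations, the path itself in linear time, and a constant-time parallel algorithm that needs no communication.

The bound $B$ comes from exhaustive searches and from two applications of Lemma \ref{lem:gap}, and we expect it to be far from the truth. Any smaller value for which Theorem \ref{thm:kernel} holds can be used in both algorithms without other changes. It would be interesting to know whether, for fixed $d$, a polynomial in $k$ suffices. Our parameter is the number of boxes, so the method gives no useful bound for a few holes with complicated boundaries.

\end{document}
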